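# Adam aligns hidden neurons with the principal components, without regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained with Adam develop a few hidden coordinates that are far larger than the rest, even in layers whose basis has no effect on the output. Experiments point to the optimizer, but it has remained open whether Adam by itself must select a basis, and which one. We answer both questions for linear networks of any depth, trained on noisy labels with a small learning rate $\eta$. From almost every initialization at which gradient flow would fit the data, Adam approaches a solution in which every hidden layer has one neuron for each of the $r$ principal components of the target, and all other neurons are zero. The activation kurtosis of a layer of width $d$ therefore reaches at least $d/r$, whereas under SGD its mean stays below 3. The cause is that Adam's second-moment estimates act as a non-uniform $\ell_2$ penalty favoring neurons that are already large. The alignment takes order $\eta^{-2}$ steps, during which the excess loss stays near zero.

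## 1 Introduction

Much is known about which functions different optimizers learn, and much less about the coordinates in which they represent them. These coordinates matter in practice. Trained transformers contain *outlier features*, a few neurons with very large activations, which obstruct low-precision inference [5]. They appear even in the residual stream, which can be rotated without changing the function computed. After testing other explanations for this *privileged basis*, Elhage et al. [6] provisionally attributed it to Adam's coordinate-wise normalization. He et al. [11] gave further evidence for the role of diagonal preconditioning, and left a theoretical prediction of the effect open.

Adam is easily seen not to commute with rotations. However, this does not imply that it prefers any particular basis, or that it concentrates activations rather than spreading them out. We therefore ask: does Adam alone drive a network to a distinguished basis, and if so, which?

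Linear networks isolate this question, since they have no nonlinearity or normalization layer that could favor a basis. For linear autoencoders, Bao et al. [2] showed how to select one deliberately. Penalizing latent dimensions with *unequal* $\ell_2$ weights creates a weak force along the rotations that preserve the loss, and this force slowly aligns the neurons with the principal components.

We show that Adam supplies such weights by itself. After the data are fit, gradient noise produces an $\ell_2$ penalty on each neuron, and Adam's preconditioner makes the penalty weight smaller for larger neurons. Unequal sizes thus give unequal weights, and the mechanism of [2] applies. Two correlated neurons may tie in size, but we prove that such ties are unstable.

The paper makes four contributions. 1) We prove that every stationary point of Adam's implicit regularizer is either aligned with the principal components in all hidden layers or a strict saddle (Section 4.1). 2) We prove that the associated flow converges from every starting point, and that its limit is almost always aligned (Section 4.2). 3) We deduce that the discrete stochastic iterates of Adam recover the principal components (Section 5). 4) We obtain a separation between the outlier features of Adam and SGD that is linear in the width, and a weaker structural result for nonlinear networks (Section 6).

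## 2 Preliminaries

A linear network of depth $L\ge2$ has weights $\theta=(W_1,\dots,W_L)\in\mathbb R^n$, with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Its activations are $y_l=W_l\cdots W_1x$, and $F(\theta)=W_L\cdots W_1$. Layers $1,\dots,L-1$ are *hidden*. Norms are Euclidean or Frobenius.

The input $x$ is bounded and centered, with covariance $\Sigma\succ0$. Its label is $Mx+\xi$, where $\xi$ is bounded, centered and independent of $x$, with covariance $\sigma^2I$, $\sigma>0$. The excess square loss and its minimizers are

$$\mathcal L(\theta)=\tfrac12\|(F(\theta)-M)\Sigma^{1/2}\|^2,\qquad \Gamma=\{\theta:F(\theta)=M\}.$$

**Assumption 1.** $\operatorname{rank}M=\min_{0\le l\le L}d_l=r\ge2$.

We assume this for all linear networks below. It allows arbitrarily wide hidden layers when $M$ has full rank, and it allows bottlenecks of width $r$. The set $\Gamma$ is then a manifold (Lemma 1). We write the thin SVD of $M\Sigma^{1/2}$ as $USV^\top$, with smallest singular value $s_r>0$.

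**Definition 2.1 (Aligned solution).** A point $\theta\in\Gamma$ is *aligned* if each hidden layer has the following form. Exactly $r$ neurons compute nonzero multiples of $u_1^\top Mx,\dots,u_r^\top Mx$, where the $u_k$ are orthonormal eigenvectors of $M\Sigma M^\top$ with nonzero eigenvalues. All other neurons vanish identically.

These are the principal components of $Mx$. For an autoencoder with noisy targets ($M=I$), they are those of the input.

**Adam.** Let $g_t$ be the gradient of the square loss at $\theta_t$ on a fresh sample. With squares and roots taken entrywise, Adam [13] is

$$m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad v_{t+1}=(1-\gamma)v_t+\gamma g_t^2,\qquad \theta_{t+1}=\theta_t-\eta P(v_{t+1})m_{t+1},\tag{1}$$

where $P(v)=\operatorname{diag}(\sqrt v+\epsilon)^{-1}$. We fix $\beta\in[0,1)$ and $\epsilon>0$. As in [17], we omit bias correction. We start from $m_0=0$ and $v_0=\nu\mathbf 1$, for a fixed $\nu>0$. Our small learning rate limit is

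$$\omega:=\sqrt{\gamma/\eta}+\eta/\sqrt\gamma\to0,$$

that is, $\eta^2\ll\gamma\ll\eta$.

## 3 Related work

Kunin et al. [14] showed that uniform $\ell_2$ regularization leaves a linear autoencoder with an orthogonal symmetry. Bao et al. [2] removed it using fixed, distinct penalty weights, and analyzed the landscape by rotating pairs of latent units. We borrow that idea. In our setting the weights depend on the parameters, may coincide, and couple adjacent layers. Related column-wise penalties have been studied for two factors. Concave group-sparse penalties are globally minimized by the SVD [8], while the dropout penalty equalizes the hidden units [18].

The drift of noisy SGD along a manifold of minimizers was studied by Blanc et al. [3] and by Li, Wang and Arora [16], who built on Katzenberger [12]. Gatmiry et al. [10] proved global convergence of this drift for a class of two-layer networks. The work closest to ours is that of Li, Wen and Lyu [17], refined by Zhang et al. [21]. They showed that under label noise Adam reduces the sum of the square roots of the diagonal Hessian entries, up to a correction for $\epsilon$. The regularizer (3) comes from their work, and we claim no novelty for the slow limit. We prove the version we need because [17] assumes a compact manifold. That paper analyzes diagonal networks, which have no rotational symmetry, and examines matrix factorization experimentally. Our contribution is to determine where the dynamics end when the basis is free.

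Singh [20] showed that Adam is not equivariant under rotations of a matrix factorization, while gradient descent, Muon and Shampoo are, and studied the consequences for the learned product. In our setting all minimizers have the same product, and only the representation varies. We know of no earlier proof that Adam converges to a principal component basis.

## 4 Adam as non-uniform $\ell_2$ regularization

Each layer splits the network into an encoder and a decoder,

$$E_l=W_l\cdots W_1\Sigma^{1/2},\qquad D_l=W_L\cdots W_{l+1},\qquad A_l=E_lE_l^\top,\qquad B_l=D_l^\top D_l,$$

with $A_0=\Sigma$ and $B_L=I$. Thus $A_l$ is the covariance of $y_l$. The variance that label noise contributes to the gradient of $(W_l)_{ij}$ is

$$h_{l,ij}(\theta)=\sigma^2(B_l)_{ii}(A_{l-1})_{jj}.\tag{2}$$

Let $\varphi(s)=2\sqrt s-2\epsilon\log(1+\sqrt s/\epsilon)$, so that $\varphi'(s)=1/(\sqrt s+\epsilon)$. Adam's implicit regularizer and its *slow flow* on $\Gamma$ are

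$$R(\theta)=\sum_{j=1}^n\varphi(h_j(\theta)),\qquad \dot\zeta=-\tfrac14\operatorname{grad}R(\zeta).\tag{3}$$

Here $j$ runs over all weights, and the gradient is taken on $\Gamma$ in the metric $w^\top P(h(\zeta))^{-1}w$.

Section 4.1 classifies the stationary points of (3), and Section 4.2 proves that the flow converges. We return to the iterates (1) in Section 5.

### 4.1 Landscape of the implicit regularizer

Fix a hidden layer $l$ and drop its subscript. A change of basis $(W_l,W_{l+1})\mapsto(GW_l,W_{l+1}G^{-1})$ preserves $\Gamma$. It sends $(E,D)$ to $(GE,DG^{-1})$ and fixes all other encoders and decoders. Along these changes,

$$R=\sum_i\big[f(A_{ii})+\tilde f(B_{ii})\big]+\text{const},\tag{4}$$

where $f(s)=\sum_c\varphi(\sigma^2(B_{l+1})_{cc}\,s)$ and $\tilde f(s)=\sum_c\varphi(\sigma^2(A_{l-1})_{cc}\,s)$.

Let $\Lambda,\tilde\Lambda$ be diagonal with entries $\lambda_i=f'(A_{ii})$ and $\tilde\lambda_i=\tilde f'(B_{ii})$. To first order, (4) is the non-uniform penalty

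$$\|\Lambda^{1/2}E\|^2+\|D\tilde\Lambda^{1/2}\|^2$$

with $\Lambda,\tilde\Lambda$ held fixed. Since $\varphi$ is concave, larger neurons receive smaller weights.

**Theorem 1 (Balance Theorem).** *At every stationary point of $R$ on $\Gamma$, each hidden layer satisfies $A\Lambda=\tilde\Lambda B$.*

This identity leads to the classification. A *strict saddle* is a stationary point at which the Hessian has a negative eigenvalue.

**Theorem 2 (Alignment Theorem).** *Every stationary point of $R$ on $\Gamma$ is aligned or is a strict saddle. In particular, all local minima are aligned.*

No eigenvalue gap is needed. Both theorems are proved in Appendix B.2.

*Proof (Sketch).* Comparing the $(i,j)$ and $(j,i)$ entries of the balance identity shows that correlated neurons must have equal sizes. Rotating such a pair transfers variance from one neuron to the other, and strict concavity makes this decrease $R$ at second order. If there is no such pair, $A$ and $B$ are diagonal, and $DE$ is a singular value decomposition. ∎

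### 4.2 Global convergence to aligned solutions

Theorem 2 does not yet imply convergence. Between two wide hidden layers, some directions in weight space affect no encoder or decoder. The sublevel sets of $R$ are then unbounded, and a trajectory could in principle escape to infinity.

**Theorem 3 (Global convergence).** *Every trajectory of the slow flow exists for all positive times and converges. For almost every starting point in $\Gamma$, the limit is aligned, and all entries of $h$ are positive at all finite times.*

The proof is in Appendix B.3.

*Proof (Sketch).* The encoders and decoders stay bounded even if the weights do not. Moreover, a unit-rate change of basis moves the weights at speed $O(\|\zeta\|)$. These facts give a Łojasiewicz inequality with an extra factor $1+\|\zeta\|$. It follows that $\int\|\dot\zeta\|/(1+\|\zeta\|)$ is finite, which excludes escape. Strict saddles attract only a null set. ∎

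## 5 Recovery of the principal components by Adam

Near $\Gamma$, one step of Adam corresponds to time $\eta^2$ of the slow flow.

**Proposition 1 (Tracking).** *Let $\zeta:[0,T]\to\Gamma$ solve (3), with $h(\zeta(\tau))>0$ entrywise. Run (1) from a state with $\|\theta_0-\zeta(0)\|\le\delta_0$, $\|m_0\|\le K$ and $K^{-1}\le v_0\le K$. For every $\delta>0$ there is a $C$, independent of $\delta_0,\eta,\gamma$, such that*

$$\Pr\Big(\max_{t\le T/\eta^2}\|\theta_t-\zeta(\eta^2t)\|>\delta\Big)\le C(\delta_0+\omega).$$

It remains to reach $\Gamma$. Let $\mathcal B$ be the set of $\theta_0$ from which the gradient flow of $\mathcal L$ converges to a point $\Psi(\theta_0)\in\Gamma$. We use the following standard properties.

**Proposition 2 (Basin).** *The set $\mathcal B$ is open and contains $\{\mathcal L<s_r^2/2\}$. If $L=2$, its complement has measure zero.*

We can now state the main result.

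**Theorem 4 (Recovery).** *For almost every $\theta_0\in\mathcal B$, there is an aligned solution $\theta^*$ such that Adam has the following properties as $\omega\to0$.*

1. *If $\eta t\to\infty$ and $\eta^2t\to0$, then $\theta_t\to\Psi(\theta_0)$ in probability.*
2. *For every $\delta>0$ there is a $T_0$ such that, for every $T\ge T_0$,*

$$\Pr\big(\|\theta_t-\theta^*\|\le\delta\ \text{ whenever }\ T_0\le\eta^2t\le T\big)\to1.$$

The proofs are in Appendices B.4 and B.5. Training thus has two stages. Adam first fits the data, in a basis inherited from the initialization. It keeps this basis for $o(\eta^{-2})$ steps, and moves to the principal components on the scale $\eta^{-2}$. With one hidden layer, the conclusion holds for almost every initialization in $\mathbb R^n$.

## 6 Emergence of outlier features

### 6.1 Separation from equivariant optimizers

We use the population version of the metric of He et al. [11].

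**Definition 6.1 (Kurtosis).** $\operatorname{Kurt}_l(\theta)=d_l\sum_i(A_l)_{ii}^2/(\operatorname{Tr}A_l)^2$, with value 1 if $A_l=0$.

It equals 1 when all neurons have the same variance, and $d_l$ when only one is nonzero.

**Corollary 1.** *Let $\theta_0$ lie in $\mathcal B$ almost surely and have a density invariant under rotations of hidden layer $l$. For example, take $L=2$ and i.i.d. centered Gaussian weights.*

1. *Under Adam, for every $\delta>0$,*
$$\lim_{T\to\infty}\ \liminf_{\omega\to0}\ \Pr\big(\operatorname{Kurt}_l(\theta_{\lfloor T/\eta^2\rfloor})>d_l/r-\delta\big)=1.$$
2. *Under SGD, or any optimizer equivariant under these rotations, $\mathbb E\operatorname{Kurt}_l(\theta_t)<3$ at every step. Also $\mathbb E\operatorname{Kurt}_l(\Psi(\theta_0))<3$.*

The proof is in Appendix B.6. The last inequality shows that Adam creates its outliers after it has fit the data.

### 6.2 Nonlinear networks

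Part of the argument needs only the symmetry. Let $\mathcal F(W,\theta';x)$ be any smooth model with $W\in\mathbb R^{d\times s}$, invariant under $W\mapsto OW$ for orthogonal $O$. The columns of $W$ may be, for instance, all the vectors that read from or write to a residual stream of width $d$.

Let $\Gamma$ be a rotation-invariant manifold of minimizers, set $h_j=\sigma^2\mathbb E\|\partial_j\mathcal F\|^2$, and define the slow flow by (3). Call coordinate $i$ *used* if $h_j>0$ for some weight $j$ in row $i$ of $W$.

**Proposition 3.** *Every stationary point of $R$ that uses more than $s(s+1)/2$ coordinates is a strict saddle. Hence, from almost every starting point, the slow flow cannot converge to such a point.*

The proof is in Appendix B.6. The bound is independent of the width $d$, but is informative only for very wide streams. Unlike Theorem 3, this result does not assert convergence.

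## 7 Conclusion

In linear networks, Adam alone creates a privileged basis, and that basis consists of the principal components. Its preconditioner turns label noise into a non-uniform $\ell_2$ penalty, which concentrates each hidden layer on as few neurons as possible.

Our results are asymptotic in the regime $\eta^2\ll\gamma\ll\eta$, and we give no bound on $T_0$. They use isotropic label noise and Assumption 1. The corresponding question for transformers at practical hyperparameters remains open.

## References

[1] B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.

[2] X. Bao, J. Lucas, S. Sachdeva, R. Grosse. Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*, 2020.

[3] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

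[4] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 2007.

[5] T. Dettmers, M. Lewis, Y. Belkada, L. Zettlemoyer. LLM.int8(): 8-bit matrix multiplication for transformers at scale. *NeurIPS*, 2022.

[6] N. Elhage, R. Lasenby, C. Olah. Privileged bases in the transformer residual stream. *Transformer Circuits Thread*, 2023.

[7] K. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.

[8] J. Fan, L. Ding, Y. Chen, M. Udell. Factor group-sparse regularization for efficient low-rank matrix recovery. *NeurIPS*, 2019.

[9] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.

[10] K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.

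[11] B. He, L. Noci, D. Paliotta, I. Schlag, T. Hofmann. Understanding and minimising outlier features in transformer training. *NeurIPS*, 2024.

[12] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.

[13] D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[14] D. Kunin, J. Bloom, A. Goeva, C. Seed. Loss landscapes of regularized linear autoencoders. *ICML*, 2019.

[15] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[16] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[17] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. *NeurIPS*, 2025.

[18] P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. *ICML*, 2018.

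[19] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.

[20] D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.

[21] K. Zhang, H. Wen, X. Li, K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236, 2026.

## A Table of notation

| Symbol | Description |
|---|---|
| $\mathcal L$, $H$, $\Gamma$ | Excess loss, its Hessian, and its minimizers |
| $USV^\top$ | Thin SVD of $M\Sigma^{1/2}$, of rank $r$ |
| $P(v)$ | Adam's preconditioner |
| $E_l,D_l$; $A_l,B_l$ | Encoder and decoder at layer $l$; their Gram matrices |
| $h$, $R$, $\zeta$ | Gradient variances, implicit regularizer, slow flow |
| $\Lambda,\tilde\Lambda$ | Implicit $\ell_2$ weights of a hidden layer |
| $\mathcal B$, $\Psi$ | Basin and limit map of gradient flow |
| $c,C$ | Positive constants that may change between lines |

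## B Deferred proofs

### B.1 Cited results and basic lemmas

We use three published results.

**(F1) Limit maps [7, 9].** Suppose a smooth vector field vanishes on a smooth submanifold of codimension $k$, and its Jacobian at each point of the submanifold has $k$ eigenvalues with negative real part. Then the points whose trajectories converge to a point of the submanifold form an open set, on which the limit map is $C^3$.

**(F2) Łojasiewicz inequality [4].** Let $f$ be $C^1$ and subanalytic on an analytic manifold, let $\mathcal K$ be compact, and let $f_*\in\mathbb R$. There are $\alpha\in[\frac12,1)$ and $C,\kappa>0$ such that $|f-f_*|^\alpha\le C\|\nabla f\|$ on $\mathcal K\cap\{|f-f_*|\le\kappa\}$. This follows from the local inequality by covering $\mathcal K\cap\{f=f_*\}$ with finitely many charts.

**(F3) Gradient flow [1].** For $\Sigma\succ0$, every gradient flow trajectory of $\mathcal L$ converges to a critical point.

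**Lemma 1.** *Let $J$ be the differential of $F$.*

*(a) Wherever $F$ has rank $r$, the range of $J$ is the tangent space at $F$ to the manifold of rank-$r$ matrices.*

*(b) $\Gamma$ is a closed analytic submanifold with tangent space $\ker H$. Near any compact subset of $\Gamma$, both $\sqrt{\mathcal L}$ and $\|\nabla\mathcal L\|$ are comparable to $\operatorname{dist}(\cdot,\Gamma)$.*

*(c) On $\Gamma$, the stochastic gradient satisfies $g\in\operatorname{range}H$ and $\mathbb Egg^\top=\sigma^2H$. At every $\theta$, we have $\mathbb Eg^2\ge h(\theta)$.*

*Proof.* (a) By Assumption 1, $F$ always has rank at most $r$. It therefore maps a neighborhood of the given point into the rank-$r$ matrices. Varying $W_L$ by $XW_L$ and $W_1$ by $W_1X'$ varies $F$ by $XF+FX'$, and these matrices fill the tangent space.

(b) By (a), $\Gamma$ is a fiber of an analytic submersion, with tangent space $\ker J$. On $\Gamma$ we have $w^\top Hw=\|(Jw)\Sigma^{1/2}\|^2$, so $\ker H=\ker J$. Taylor expansion at the nearest point of $\Gamma$ gives the two comparisons.

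(c) We have $g=J^*[((F-M)x-\xi)x^\top]$. On $\Gamma$ this lies in $\operatorname{range}J^*=\operatorname{range}H$ and has covariance $\sigma^2H$. In general the two terms of $g$ are uncorrelated, and the second has entrywise variance (2). ∎

**Lemma 2.** *$R$ is $C^2$, and the metric in (3) is locally Lipschitz.*

*Proof.* By (2), each $h_j$ equals $\|w_j(\theta)\|^2$ for a polynomial map $w_j$. The function $w\mapsto\varphi(\|w\|^2)$ has gradient $2w/(\|w\|+\epsilon)$, which is $C^1$. The metric has coefficients $\|w_j\|+\epsilon$. ∎

Because the metric is only Lipschitz, we prove the required variant of saddle avoidance [15].

**Lemma 3.** *Consider the gradient flow of a $C^2$ function $f$ on a manifold with a locally Lipschitz metric. The points whose trajectories converge to strict saddles form a null set.*

*Proof.* Choose a chart centered at a strict saddle, in which the metric at the origin is the identity. The field is $-G(u)\nabla f(u)=-Qu+b(u)$, where $Q=\nabla^2f(0)$. Here $G$ is Lipschitz, $G(0)=I$, and $\nabla f$ is $C^1$ and vanishes at $0$. Hence the Lipschitz constant of $b$ tends to zero on small balls.

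Let all negative eigenvalues of $Q$ be at most $-\mu<0$, and take an open ball on which that constant is at most $\mu/4$. Let $\Delta$ be the difference of two trajectories that stay in the ball. Split it as $\Delta_-+\Delta_+$, along the negative eigenspace of $Q$ and its orthogonal complement. Put $\chi=\|\Delta_-\|^2-\|\Delta_+\|^2$. Whenever $\chi>0$,

$$\dot\chi\ge2\mu\|\Delta_-\|^2-\tfrac\mu2\|\Delta\|^2\ge\mu\|\Delta_-\|^2\ge\mu\chi .$$

Since $\chi$ is bounded, $\chi(0)\le0$. The points whose trajectories stay in the ball thus lie on a Lipschitz graph over a proper subspace, which is null.

Countably many such balls cover the strict saddles. A trajectory converging to a strict saddle lies in one of the corresponding null sets at some integer time. The backward flow maps are locally Lipschitz, so they preserve null sets. ∎

### B.2 Proofs of the Balance and Alignment Theorems

*Proof of Theorem 1.* Take $G=e^{tX}$. At $t=0$, we have $\dot A=XA+AX^\top$ and $\dot B=-X^\top B-BX$. By (4),

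$$\dot R=2\operatorname{Tr}(\Lambda XA)-2\operatorname{Tr}(\tilde\Lambda BX)=2\operatorname{Tr}\big(X(A\Lambda-\tilde\Lambda B)\big).\tag{5}$$

At a stationary point this vanishes for every $X$. ∎

*Proof of Theorem 2.* Fix a hidden layer. Both $f'$ and $\tilde f'$ have the form $\sum_ck_c/(\sqrt{k_cs}+\epsilon)$ with $k_c\ge0$. The $k_c$ are not all zero, since $M\ne0$. Consequently:

- $f'$ and $\tilde f'$ are positive and strictly decreasing on $[0,\infty)$, with negative derivatives on $(0,\infty)$;
- $sf'(s)$ and $s\tilde f'(s)$ are strictly increasing.

Theorem 1 gives, for all $i,j$,

$$A_{ij}\lambda_j=\tilde\lambda_iB_{ij},\qquad A_{ij}\lambda_i=\tilde\lambda_jB_{ij}.\tag{6}$$

In particular, $A_{ij}=0$ if and only if $B_{ij}=0$, including when $i=j$.

*Case 1: some hidden layer has $A_{ij}\ne0$ with $i\ne j$.* Dividing the equations in (6) gives $\lambda_i\tilde\lambda_i=\lambda_j\tilde\lambda_j$. The diagonal equations read $A_{kk}f'(A_{kk})=B_{kk}\tilde f'(B_{kk})$, so $A_{ii}-A_{jj}$ and $B_{ii}-B_{jj}$ have the same sign. If both were positive, we would have $\lambda_i\tilde\lambda_i<\lambda_j\tilde\lambda_j$. If both were negative, we would have the reverse. Hence $A_{ii}=A_{jj}$ and $B_{ii}=B_{jj}$. These values are positive, because $A$ and $B$ are positive semidefinite with nonzero $(i,j)$ entries.

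Now let $G$ rotate coordinates $i,j$ by angle $t$, so that $A\mapsto GAG^\top$ and $B\mapsto GBG^\top$. The affected diagonal entries become $A_{ii}\pm A_{ij}\sin2t$ and $B_{ii}\pm B_{ij}\sin2t$. By (4),

$$\frac{d^2R}{dt^2}\Big|_{t=0}=8f''(A_{ii})A_{ij}^2+8\tilde f''(B_{ii})B_{ij}^2<0 .$$

The curve lies in $\Gamma$ and passes through a stationary point, so that point is a strict saddle.

*Case 2: $A$ and $B$ are diagonal in every hidden layer.* Fix a layer and let $\mathcal I=\{i:A_{ii}>0\}=\{i:B_{ii}>0\}$. Then

$$M\Sigma^{1/2}=DE=\sum_{i\in\mathcal I}(De_i)(e_i^\top E).$$

The columns $De_i$ in this sum are nonzero and orthogonal, and so are the rows $e_i^\top E$. After normalization it is an SVD. Thus $|\mathcal I|=r$, and the vectors $u_i=De_i/\|De_i\|$ are orthonormal eigenvectors of $M\Sigma M^\top$ with nonzero eigenvalues. For $i\in\mathcal I$,

$$u_i^\top Mx=u_i^\top Dy_l=\|De_i\|\,(y_l)_i .$$

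For $i\notin\mathcal I$, we have $e_i^\top E=0$, so $(y_l)_i$ vanishes identically. The point is aligned. ∎

### B.3 Proof of global convergence

**Lemma 4.** *On each sublevel set of $R$ in $\Gamma$, the quantities $h$, $E_l$ and $D_l$ are bounded, and all $\lambda_i,\tilde\lambda_i$ lie between positive constants.*

*Proof.* Since $\varphi$ is nonnegative, increasing and unbounded, $h$ is bounded. Summing (2) gives $\|D_l\|\|E_{l-1}\|\le C$. Also $\|D_l\|\|E_l\|\ge\|M\Sigma^{1/2}\|>0$. For hidden $l$, it follows that $\|D_{l+1}\|\le C\|D_l\|$ and $\|E_{l-1}\|\le C\|E_l\|$.

As $E_0$ and $D_L$ are fixed and nonzero, $D_1$ and $E_{L-1}$ are bounded. Hence all $D_l,E_l$ are bounded, and the lower bound on the products keeps their norms away from zero. The formulas for $f'$ and $\tilde f'$ give the last claim. ∎

Below, $\nabla_\Gamma R$ denotes the gradient on $\Gamma$ in the Euclidean metric.

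**Lemma 5.** *Fix a sublevel set of $R$ in $\Gamma$ and a number $R_*$. There are $\alpha\in[\frac12,1)$ and $C,\kappa'>0$ such that, on this set,*

$$|R(\theta)-R_*|^\alpha\le C(1+\|\theta\|)\|\nabla_\Gamma R(\theta)\|\qquad\text{whenever }|R(\theta)-R_*|\le\kappa'.$$

*Proof.* For each hidden layer, define its *core* $(a_l,b_l)=(E_lV,\,U^\top D_l)$. Since $b_la_l=S$ is invertible, the tuple of cores lies on the closed analytic manifold $\mathcal Y=\prod_l\{(a,b):ba=S\}$. By Lemma 4, it stays in a compact subset. We measure the remaining parts by

$$q^2=\sum_{l=1}^{L-1}\|E_l(I-VV^\top)\|^2+\|(I-UU^\top)D_l\|^2,$$

which is also bounded.

Define $R_0$ on $\mathcal Y$ by replacing each hidden $A_l,B_l$ in the formula for $R$ with $a_la_l^\top,\ b_l^\top b_l$. It is $C^1$, as in Lemma 2. It is subanalytic, because $\varphi(s)$ is an analytic function of $\sqrt s$. The replacement changes the Gram matrices by $O(q^2)$. Since $\varphi$ is Lipschitz and $\varphi'$ is $\frac12$-Hölder, we have $|R-R_0|\le Cq^2$, and the weights $\lambda_i,\tilde\lambda_i$ change by $O(q)$.

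*Bounding $q$.* Consider the curve that changes only the first and last layers,

$$W_1(t)=W_1\Sigma^{1/2}\big(VV^\top+e^{-t}(I-VV^\top)\big)\Sigma^{-1/2},\qquad W_L(t)=\big(UU^\top+e^{-t}(I-UU^\top)\big)W_L .$$

It stays in $\Gamma$ and has initial speed at most $Cq$. It fixes the cores and scales all the remaining parts by $e^{-t}$. The partial derivatives of $R$ with respect to the diagonal entries of $A_l,B_l$ are $\lambda_i,\tilde\lambda_i\ge c$. So $\dot R\le-cq^2$ at $t=0$, and therefore

$$q\le C\|\nabla_\Gamma R\|.\tag{7}$$

*Bounding $\nabla R_0$.* Let $(\dot a,\dot b)$ be a unit tangent vector to one factor of $\mathcal Y$, so that $\dot ba+b\dot a=0$. Set

$$X=\dot aS^{-1}b-aS^{-1}\dot b\,(I-aS^{-1}b).$$

Then $Xa=\dot a$, $-bX=\dot b$ and $\|X\|\le C$. The change of basis $e^{tX}$ in that layer thus realizes $(\dot a,\dot b)$, and moves $\theta$ at speed at most $C\|\theta\|$. By (5) and the same formula for $R_0$, the derivatives of $R$ and $R_0$ along it differ by $O(q)$. With (7), this gives

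$$\|\nabla R_0\|+q\le C(1+\|\theta\|)\|\nabla_\Gamma R\|.\tag{8}$$

*Combining the bounds.* Apply (F2) to $R_0$ at the level $R_*$, and put $\kappa'=\kappa/2$. If $|R-R_0|\le\kappa'$, then, since $2\alpha\ge1$,

$$|R-R_*|^\alpha\le|R_0-R_*|^\alpha+Cq^{2\alpha}\le C(\|\nabla R_0\|+q).$$

Otherwise $q\ge c$, and the same final bound holds trivially. Now use (8). ∎

*Proof of Theorem 3.* Along the flow, $R$ decreases. By Lemma 4, the metric is uniformly comparable to the Euclidean one, so

$$-\dot R\ge c\|\dot\zeta\|^2,\qquad-\dot R\ge c\|\nabla_\Gamma R\|\|\dot\zeta\|.$$

The first inequality gives finite length on bounded time intervals. Since $\Gamma$ is closed, the trajectory exists for all positive times.

Let $R_*=\lim R(\zeta(\tau))$. If this value is attained, the trajectory is constant from then on. Otherwise Lemma 5 gives, for large $\tau$,

$$-\frac d{d\tau}(R-R_*)^{1-\alpha}\ge c\,\frac{\|\dot\zeta\|}{1+\|\zeta\|}.$$

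The right side is therefore integrable. This first bounds $\log(1+\|\zeta\|)$, and then shows that $\int\|\dot\zeta\|<\infty$. So $\zeta$ converges, necessarily to a stationary point. By Theorem 2 and Lemmas 2 and 3, the limit is aligned for almost every start.

It remains to prove positivity. An entry of $h$ vanishes only if a row of some hidden $E_l$, or a column of some hidden $D_l$, vanishes. The map $\theta\mapsto e_i^\top E_lV\in\mathbb R^r$ is a submersion on $\Gamma$: a change of basis varies it by $e_i^\top XE_lV$, and $E_lV$ has rank $r$. The same holds for $U^\top D_le_i$. Hence the points where an entry of $h$ vanishes lie in finitely many submanifolds of codimension $r\ge2$. The backward flow is locally Lipschitz in time and position, so it sweeps them through a set of dimension at most $\dim\Gamma-1$. This set is null. ∎

### B.4 Proof of the tracking proposition

We follow the projection method of [12, 16, 17]. For $v>0$, let $\Phi(\theta,v)$ be the limit of the flow $\dot\theta=-P(v)\nabla\mathcal L(\theta)$. Adjoin the equation $\dot v=0$. By Lemma 1, (F1) applies to $\Gamma\times(0,\infty)^n$, so $\Phi$ is $C^3$ near this set.

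Write $\partial$ for derivatives in $\theta$, and $\partial^2\Phi[Q]=\sum_{jk}Q_{jk}\partial_j\partial_k\Phi$. Since $\Phi$ is constant along trajectories,

$$\partial\Phi\,P\nabla\mathcal L=0.\tag{9}$$

**Lemma 6.** *On $\Gamma$, we have $\partial_v\Phi=0$ and $\partial\Phi\,PH=0$. Moreover, $Z(\zeta,v):=\frac{\sigma^2}2\partial^2\Phi[PHP]$ satisfies $Z(\zeta,h(\zeta))=-\frac14\operatorname{grad}R(\zeta)$ whenever $h(\zeta)>0$.*

*Proof.* The first identity holds because $\Phi(\zeta,v)=\zeta$ on $\Gamma$. Differentiating (9) gives the second. Thus $\partial\Phi$ is the $P^{-1}$-orthogonal projection onto the tangent space. For any function $f$, it follows that $\partial\Phi\,P\nabla f$ is the gradient of $f|_\Gamma$ in the metric $P^{-1}$.

Differentiating (9) twice in a direction $w$ gives, on $\Gamma$,

$$2\,\partial^2\Phi[w,PHw]+\partial\Phi\,P\nabla(w^\top Hw)=0 .$$

Summing over $w=P^{1/2}e_j$ yields $Z=-\frac14\partial\Phi\,P\nabla(\sigma^2\operatorname{Tr}PH)$, with $P$ held fixed. On $\Gamma$, $\sigma^2\operatorname{Tr}PH=\sum_jP_{jj}h_j$. At $v=h(\zeta)$ we have $P_{jj}=\varphi'(h_j)$, so this function has the same differential as $R$. ∎

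*Proof of Proposition 1.* We may assume that $\delta$ is small, and that $\delta_0,\omega$ are small in terms of $\delta$. In particular, $\eta^2\le\gamma\le\eta$ and $\sqrt\eta\le\omega$.

**Setup.** Take a compact neighborhood $\mathcal K\subset\mathbb R^n$ of $\zeta([0,T])$ on which $h\ge h_{\min}>0$ and $\|g\|\le g_{\max}$. Put

$$v_{\min}=\tfrac12\min(K^{-1},h_{\min}),\qquad\mathcal V=[v_{\min}/2,\ \max(K,g_{\max}^2)]^n .$$

Keeping these constants, shrink $\mathcal K$ so that $\Phi$ is $C^3$ near $\mathcal K\times\mathcal V$ and Lemma 1(b) holds on $\mathcal K$.

With $P_t=P(v_t)$, we remove momentum by the usual substitution $z_t=\theta_t-\frac{\eta\beta}{1-\beta}P_tm_t$. Equation (1) gives

$$z_{t+1}-z_t=-\eta P_tg_t-\eta(P_{t+1}-P_t)\Big(g_t+\frac\beta{1-\beta}m_t\Big).\tag{10}$$

Define

$$\pi_t=\Phi(z_t,v_t),\qquad\rho_t=\operatorname{dist}(z_t,\Gamma)+\eta,\qquad e_t=v_t-h(\pi_t).$$

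Let $\iota$ be the first $t$ at which $\|z_t-\zeta(\eta^2t)\|>\delta/2$, or an entry of $v_t$ is below $v_{\min}$, or $t=\lfloor T/\eta^2\rfloor$.

By induction, $m_t$ is bounded and $v_t\in\mathcal V$ for $t\le\iota$. For small $\delta$, all points and segments used below lie in $\mathcal K$. Thus $\theta_t-z_t=O(\eta)$ and $z_t-\pi_t=O(\rho_t)$, and the last term of (10) is $O(\eta\gamma)$. All one-step estimates and sums below are over $t<\iota$. We write $\mathbb E_t$ for expectation given the past.

**Distance to $\Gamma$.** Let $\ell_t=\mathcal L(z_t)$. By (10) and Lemma 1(b),

$$|\ell_{t+1}-\ell_t|\le C\eta\rho_t,\qquad\mathbb E_t\ell_{t+1}\le(1-c\eta)\ell_t+C\eta^2 .$$

These imply

$$\mathbb E_t\ell_{t+1}^2\le\ell_t^2-2c\eta\ell_t^2+C\eta^2\ell_t+C\eta^4\le\ell_t^2+C\eta^3 .$$

Summing each of the two recursions up to $\iota$ gives

$$\mathbb E\sum\rho_t^2\le C/\eta,\qquad\mathbb E\rho_\iota^4\le C(\delta_0+\eta).\tag{11}$$

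**One step of the projection.** Taylor expansion at $(z_t,v_t)$ gives

$$\pi_{t+1}-\pi_t=-\eta\,\partial\Phi P_tg_t+\partial_v\Phi\,(v_{t+1}-v_t)+\tfrac{\eta^2}2\partial^2\Phi[P_tg_t,P_tg_t]+O(\eta\gamma).$$

Lemmas 1(c) and 6 give

$$\partial\Phi P_tg_t=O(\rho_t),\qquad\partial_v\Phi=O(\rho_t),\qquad\mathbb E_tg_tg_t^\top=\sigma^2H(\pi_t)+O(\rho_t).$$

In particular, $\mathbb E_t(v_{t+1}-v_t)=-\gamma e_t+O(\gamma\rho_t)$. Expanding $\nabla\mathcal L(\theta_t)$ around $z_t$, and using (9) and Lemma 6, also gives $\partial\Phi P_t\mathbb E_tg_t=O(\eta\rho_t)$. Since $Z$ is Lipschitz, we obtain

$$\|\pi_{t+1}-\pi_t\|\le C\eta\rho_t,\qquad\mathbb E_t(\pi_{t+1}-\pi_t)=-\tfrac{\eta^2}4\operatorname{grad}R(\pi_t)+O(\mathcal E_t),\tag{12}$$

where $\mathcal E_t=(\eta^2+\gamma\rho_t)(\rho_t+\|e_t\|)+\eta\gamma$.

**Error in the second moments.** Since $\rho_t$ and $e_t$ are bounded and $h$ is smooth, (12) gives

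$$\|e_{t+1}-e_t\|\le C(\gamma+\eta\rho_t),\qquad\mathbb E_t(e_{t+1}-e_t)=-\gamma e_t+O(\gamma\rho_t+\eta^2).$$

By Young's inequality,

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\gamma)\|e_t\|^2+C(\gamma\rho_t^2+\eta^4/\gamma+\gamma^2).$$

Summing and using (11),

$$\gamma\,\mathbb E\sum\|e_t\|^2\le C(1+\gamma/\eta+\eta^2/\gamma+\gamma^2/\eta^2)\le C.\tag{13}$$

**Comparison with the flow.** There are at most $T/\eta^2$ steps. By Cauchy–Schwarz, (11) and (13),

$$\mathbb E\sum\mathcal E_t\le C\big(\sqrt\eta+\eta/\sqrt\gamma+\gamma/\eta+\sqrt{\gamma/\eta}\big)\le C\omega .$$

By Doob's inequality, the martingale part of $\pi_t$ has expected squared maximum at most $C\eta^2\,\mathbb E\sum\rho_t^2\le C\eta$. The discrete Gronwall inequality now gives

$$\mathbb E\max_{t\le\iota}\|\pi_t-\zeta(\eta^2t)\|\le C(\delta_0+\omega).\tag{14}$$

**Removing the stopping time.** By (11), (14) and Markov's inequality, $\|z_\iota-\zeta(\eta^2\iota)\|>\delta/2$ has probability at most $C(\delta_0+\omega)$.

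For the second stopping condition, write

$$v_t=(1-\gamma)^tv_0+\gamma\sum_{s<t}(1-\gamma)^{t-1-s}g_s^2 .$$

For $s<\iota$, Lemma 1(c) gives $\mathbb E_sg_s^2\ge h_{\min}$. Hence, for $t\le\iota$, each entry of $v_t$ is at least $2v_{\min}$ plus a stopped martingale sum. The squared bounds on its increments total at most $\gamma g_{\max}^4$. By Azuma's inequality and a union bound, an entry falls below $v_{\min}$ with probability at most $nT\eta^{-2}e^{-c/\gamma}\le C\eta$.

Outside these two events, $\iota=\lfloor T/\eta^2\rfloor$ and every $z_t$ is within $\delta/2$ of $\zeta(\eta^2t)$. Since $\theta_t-z_t=O(\eta)$, the claim follows. ∎

### B.5 Proof of recovery

*Proof of Proposition 2.* Openness follows from (F1).

Consider a critical point of $\mathcal L$ with $\operatorname{rank}F=r$. Put $N=F\Sigma^{1/2}$ and $N'=(M-F)\Sigma^{1/2}$. By Lemma 1(a), criticality gives $N^\top N'=0$ and $N'N^\top=0$. Thus $r=\operatorname{rank}(N+N')=r+\operatorname{rank}N'$, so $F=M$.

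If instead $\operatorname{rank}F<r$, then $\mathcal L\ge s_r^2/2$ by the Eckart–Young theorem. Together with (F3), this shows that $\{\mathcal L<s_r^2/2\}\subset\mathcal B$.

Now let $L=2$, and take a critical point outside $\Gamma$. Then $\operatorname{rank}F<r\le d_1$, so $W_2$ or $W_1^\top$ has a unit null vector $u$. Suppose $W_2u=0$, and choose $a,b$ with $a^\top(F-M)\Sigma b>0$. In the direction $(\dot W_1,\dot W_2)=(-sub^\top,\,au^\top)$, the second derivative of $\mathcal L$ is

$$\|au^\top W_1\Sigma^{1/2}\|^2-2s\,a^\top(F-M)\Sigma b,$$

which is negative for large $s$. If $W_1^\top u=0$, put the factor $-s$ on $\dot W_2$ instead. All critical points outside $\Gamma$ are therefore strict saddles. Lemma 3 and (F3) complete the proof. ∎

*Proof of Theorem 4.* The map $\Psi:\mathcal B\to\Gamma$ is $C^3$ and is the identity on $\Gamma$, so it is a submersion near $\Gamma$. It is invariant under gradient flow, whose time maps are local diffeomorphisms. Hence it is a submersion on all of $\mathcal B$, and preimages of null sets are null.

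By Theorem 3, for almost every $\theta_0\in\mathcal B$, the slow flow $\zeta$ from $\Psi(\theta_0)$ keeps $h>0$ and converges to an aligned $\theta^*$. Fix such a $\theta_0$, and let $\psi(s)$ be its gradient flow trajectory, which is bounded.

Fix $Q>0$ and put $p=1/(\sqrt\nu+\epsilon)$. Consider steps $t\le Q/\eta$, stopped if $\|z_t-\psi(p\eta t)\|>1$. During these steps, $g_t$ and $m_t$ are bounded independently of $Q$, and $v_t=\nu\mathbf 1+O(Q\gamma/\eta)$. By (10),

$$z_{t+1}-z_t=O(\eta),\qquad\mathbb E_t(z_{t+1}-z_t)=-\eta p\nabla\mathcal L(z_t)+O(\eta^2+Q\gamma).$$

Doob's and Gronwall's inequalities give

$$\mathbb E\max_t\|z_t-\psi(p\eta t)\|\le C_Q(\sqrt\eta+\gamma/\eta)\to0 .$$

With probability tending to one, the state at step $\lfloor Q/\eta\rfloor$ therefore meets the hypotheses of Proposition 1. The constant $K$ is independent of $Q$, and we may take $\delta_0=\|\psi(pQ)-\Psi(\theta_0)\|+1/Q$. The elapsed slow time is at most $Q\eta\to0$.

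Apply Proposition 1 conditionally on this state, let $\omega\to0$, and then let $Q\to\infty$. We conclude that, for every $T$ and whenever $\eta t_1\to\infty$,

$$\max_{t_1\le t\le T/\eta^2}\|\theta_t-\zeta(\eta^2t)\|\to0\quad\text{in probability}.\tag{15}$$

Part 1 follows from continuity of $\zeta$ at zero. For part 2, choose $T_0>0$ with $\|\zeta(\tau)-\theta^*\|\le\delta/2$ for all $\tau\ge T_0$. ∎

### B.6 Proofs of the results on outlier features

*Proof of Corollary 1.* An aligned layer has $r$ nonzero variances, so its kurtosis is at least $d_l/r$ by Cauchy–Schwarz. Kurtosis is continuous near $\Gamma$. Part 1 follows from (15), the convergence $\zeta(T)\to\theta^*$, and Fatou's lemma over $\theta_0$.

For part 2, equivariance makes the law of $A=A_l$ invariant under orthogonal conjugation. This also holds at $\Psi(\theta_0)$, since gradient flow is equivariant. Write $d=d_l$. For $u$ uniform on the unit sphere,

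$$\mathbb E_u(u^\top Au)^2=\frac{(\operatorname{Tr}A)^2+2\operatorname{Tr}A^2}{d(d+2)}\le\frac{3(\operatorname{Tr}A)^2}{d(d+2)} .$$

Hence $\mathbb E\operatorname{Kurt}_l\le3d/(d+2)<3$. ∎

*Proof of Proposition 3.* We use a dimension count familiar from semidefinite programming [19]. Let $w_i\in\mathbb R^s$ be the rows of $W$. If more than $s(s+1)/2$ coordinates are used, there is a nonzero vector $c$, supported on used coordinates, with $\sum_ic_iw_iw_i^\top=0$.

For small $|t|$, let $G_t=\operatorname{diag}(\sqrt{1+tc_i})$. Then $(G_tW)^\top G_tW=W^\top W$, so $G_tW=O_tW$ for some orthogonal $O_t$. The curve $(G_tW,\theta')$ therefore lies in $\Gamma$.

For each output coordinate, invariance gives $\nabla_W\mathcal F(OW)=O\nabla_W\mathcal F(W)$, while derivatives in $\theta'$ are unchanged. Take $O$ to be the identity on the column space of $W$ and minus the identity on its orthogonal complement. This shows that the columns of $\nabla_W\mathcal F$ lie in the column space of $W$, where $O_t$ and $G_t$ agree.

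Along the curve, each $h_j$ in row $i$ is thus multiplied by $1+tc_i$, and the other entries of $h$ are fixed. Consequently,

$$\frac{d^2R}{dt^2}\Big|_{t=0}=\sum_i\ \sum_{j\in\text{row }i,\ h_j>0}c_i^2h_j^2\,\varphi''(h_j)<0 ,$$

so the point is a strict saddle. The proof of Lemma 2 applies with $w_j=\sigma\,\partial_j\mathcal F$, viewed as an element of $L^2$. Lemma 3 then gives the last claim. ∎
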